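\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\IF}{\operatorname{IF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}
\begin{frontmatter}
\title{Influence Function of Kernel Canonical Correlation Analysis
from One Exact Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The influence function (IF) of kernel canonical correlation analysis (kernel
CCA) describes how one outlier moves the canonical correlations and variates.
Alam, Fukumizu and Wang obtained it by differentiating a product of inverse
powers of covariance operators and then applying perturbation theorems for
eigenvectors. We give a short proof that needs neither step. Eliminating one
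variate from the two contaminated canonical equations leaves an exact identity.
Its component along the uncontaminated variate gives the IF of the correlation.
Its orthogonal component, together with Pythagoras' theorem, gives the IF of the
variate. The existence of the limits is proved in the same lines. The argument
works in any dimension and also yields the IF of regularized kernel CCA.
Finally, we show that the unregularized formulas need a range condition in
infinite dimension.
\end{abstract}

\begin{keyword}
Influence function, Kernel canonical correlation analysis,
Kernel (cross-) covariance operator, Regularization, Robustness.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Kernel canonical correlation analysis ({\bf kernel CCA}) measures the dependence
between two sources of data by finding highly correlated functions of them in
two reproducing kernel Hilbert spaces (RKHSs) \cite{Akaho,Bach,Fukumizu}. Its
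outputs are the kernel canonical correlations (kernel CCs) and the kernel
canonical variates (kernel CVs). Being built from covariances, they react to
outliers, and the {\bf influence function} (IF) \cite{Hampel} quantifies this
reaction.

For linear CCA, Romanazzi \cite{Romanazzi} derived the IFs from the perturbation
theory of generalized eigenvalue problems. Later work treats general scatter
matrices \cite{Taskinen} and more than two sets of variables \cite{Djemby}. The
kernel version is the main theorem of Alam, Fukumizu and Wang
\cite[Theorem~5.1]{Alam}. They compute the IFs of several operators, including
an inverse and an inverse square root, combine them by the product rule, and
insert the result into perturbation lemmas from principal component analysis
(PCA). The proof in \cite{Djemby} has the same plan. So does the derivation of
the limit law of regularized functional CCA in \cite{Cupidon}, which uses
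Fr\'echet derivatives of analytic functions of operators. A quicker classical
calculation differentiates the canonical equations directly. It presupposes that
the variates are differentiable, and this has to be supplied by the implicit
function theorem \cite{Magnus} or by analytic perturbation theory \cite{Kato}.

A point mass changes a covariance only by a scalar factor and a term of rank
one. Exact eigenvector equations for such changes are familiar in numerical
linear algebra \cite{Bunch} and in the influence analysis of PCA
\cite{Critchley}. For CCA, the closest work known to us is the leave-one-out
identity for the leading pair of ridge CCA in \cite[Section~5.2]{Ridge}, which
starts from the deletion analogue of Eq.~(\ref{pair}) below. Splitting an
eigenvalue equation along and across the unperturbed eigenvector is also
classical \cite{Kato}. Our observation is that these two devices already prove
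the whole theorem of \cite{Alam}, differentiability included.

This paper makes three contributions. First, we prove that theorem by one
elimination, two projections and Pythagoras' theorem. No operator is
differentiated and no differentiability theorem is invoked. The only background
is the singular value decomposition with its max--min formula, which is needed to
define kernel CCA in the first place. Second, the same proof gives the IFs of
regularized kernel CCA, the version that \cite{Alam} recommends in infinite
dimension. Finally, we show by examples why the hypotheses left implicit in
\cite{Alam} are needed.

Section~\ref{sec:co} reviews covariance operators and their contamination.
Section~\ref{sec:cca} reviews kernel CCA and states the two theorems.
Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:end} concludes.
The proofs are in Appendix~A, beginning with that of the main theorem.

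\section{Kernel (cross-) covariance operator and its contamination}
\label{sec:co}
\subsection{Basic notions}
Let $(X,Y)$ have distribution $F$. Let $k_X,k_Y$ be measurable positive definite
kernels with separable real RKHSs $\mc H_X,\mc H_Y$, and suppose that
$\mb E[k_X(X,X)]$ and $\mb E[k_Y(Y,Y)]$ are finite. A tilde always denotes
centering under $F$:
\begin{gather*}
\tilde k_X(\cdot,X')=k_X(\cdot,X')-\mb E[k_X(\cdot,X)],\\
\tilde f(X')=\ip{f}{\tilde k_X(\cdot,X')}=f(X')-\mb E[f(X)].
\end{gather*}
We abbreviate $\Cov(f(X),g(Y))$ to $\Cov(f,g)$, and similarly for variances and
correlations. The {\bf kernel cross-covariance operator}
$\Sigma_{XY}:\mc H_Y\to\mc H_X$ is the Hilbert--Schmidt operator with
$\ip{f}{\Sigma_{XY}g}=\Cov(f,g)$. The operators $\Sigma_{YX}$, $\Sigma_{XX}$ and
$\Sigma_{YY}$ are defined in the same way.

\subsection{Influence function and contaminated covariance}
Fix $Z'=(X',Y')$ and put $F^\epsilon=(1-\epsilon)F+\epsilon\Delta_{Z'}$, where
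$\Delta_{Z'}$ is the unit mass at $Z'$. The IF of a functional $T$ is
\[
\IF(Z',T)=\lim_{\epsilon\downarrow0}\frac{T(F^\epsilon)-T(F)}{\epsilon}.
\]
Under $F^\epsilon$, the functions $\tilde f$ and $\tilde g$ have means
$\epsilon\tilde f(X')$ and $\epsilon\tilde g(Y')$, and their product has mean
$(1-\epsilon)\Cov(f,g)+\epsilon\tilde f(X')\tilde g(Y')$. Hence
\begin{equation}\label{contam}
\Cov_{F^\epsilon}(f,g)
=(1-\epsilon)\bigl[\Cov(f,g)+\epsilon\,\tilde f(X')\,\tilde g(Y')\bigr].
\end{equation}
The same holds for two functions of $X$, or two functions of $Y$.

\section{Standard and regularized kernel canonical correlation analysis}
\label{sec:cca}
We first recall standard kernel CCA and state its IFs. We then turn to the
regularized method.

\subsection{Standard kernel canonical correlation analysis}
Identify functions of variance zero with $0$, and describe $f\in\mc H_X$ and
$g\in\mc H_Y$ by the {\bf coordinates}
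\[
a=\Sigma_{XX}^{1/2}f\in\mc K_X,\qquad b=\Sigma_{YY}^{1/2}g\in\mc K_Y,
\]
where $\mc K_X,\mc K_Y$ are the closures of the ranges of
$\Sigma_{XX},\Sigma_{YY}$. Then $\Var f=\|a\|^2$ and $\Var g=\|b\|^2$. By the
Cauchy--Schwarz inequality, $\Cov(f,g)=\ip{a}{Vb}$ for a unique contraction
$V:\mc K_Y\to\mc K_X$. This is the correlation operator
$\Sigma_{XX}^{-1/2}\Sigma_{XY}\Sigma_{YY}^{-1/2}$ of \cite{Fukumizu}.

In infinite dimension the kernel CVs need not belong to the RKHSs. We therefore
complete $\mc H_X$ in the norm $(\Var f)^{1/2}$ and write $\Sigma_{XX}^{-1/2}a$
for the element of the completion with coordinate $a$, and likewise for $Y$.
Limits of unregularized kernel CVs refer to this norm. In finite dimension the
completion adds nothing and the choice of norm is immaterial.

Let $V$ be compact and $j\le\min(\dim\mc K_X,\dim\mc K_Y)$. The $j$-th
{\bf kernel CC} is the $j$-th singular value of $V$, that is,
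\begin{equation}\label{maxmin}
\rho_j=\sup_{\dim S=j}\ \inf_{0\ne f\in S}\ \sup_{g\ne0}\ \Corr(f,g),
\end{equation}
where $S$ runs over linear subspaces. The $j$-th {\bf kernel CVs}
$f_{jX},f_{jY}$ are the functions whose coordinates are the corresponding unit
singular vectors. They have variance one and satisfy the {\bf canonical
equations}
\begin{equation}\label{canon}
\Cov(f,f_{jY})=\rho_j\Cov(f,f_{jX}),\qquad
\Cov(f_{jX},g)=\rho_j\Cov(f_{jY},g)
\end{equation}
for all $f\in\mc H_X$ and $g\in\mc H_Y$.

\subsection{Influence function of standard kernel canonical correlation analysis}
The following assumptions say that the objects in the theorem are defined.
\begin{itemize}
\item[(i)] $V$ is compact.
\item[(ii)] $\tilde k_X(\cdot,X')=\Sigma_{XX}^{1/2}x$ and
$\tilde k_Y(\cdot,Y')=\Sigma_{YY}^{1/2}y$ for some $x\in\mc K_X$, $y\in\mc K_Y$.
\item[(iii)] $\rho_j^2$ is a simple eigenvalue of $VV^*$ and of $V^*V$, so that
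each of $f_{jX},f_{jY}$ is determined up to sign.
\end{itemize}
The derivation in \cite{Alam} uses invertible covariance operators, which
confines it to finite dimension. There (i) and (ii) hold automatically, at every
$Z'$. In general, (ii) gives $\tilde f(X')=\ip ax$ and $\tilde g(Y')=\ip by$, and
these formulas extend the two evaluations to the completions. We choose the sign
of each kernel CV of $F^\epsilon$ so that its covariance under $F$ with the
corresponding kernel CV of $F$ is nonnegative.

Let $R_X$ be the inverse of $VV^*-\rho_j^2I$ on the orthogonal complement of its
null space, extended by zero on the null space. It is bounded because $V$ is
compact, and of finite rank if $\rho_j=0$. As in \cite{Alam}, we write
$\mb L_{jX}=\Sigma_{XX}^{-1/2}R_X\Sigma_{XX}^{-1/2}$, so that
\begin{equation}\label{Ldef}
\begin{aligned}
\mb L_{jX}\tilde k_X(\cdot,X')&=\Sigma_{XX}^{-1/2}R_Xx,\\
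\mb L_{jX}\Sigma_{XY}\Sigma_{YY}^{-1}\tilde k_Y(\cdot,Y')
&=\Sigma_{XX}^{-1/2}R_XVy.
\end{aligned}
\end{equation}
When the inverses are unbounded, the right sides define the left sides.
Exchanging $X$ and $Y$ defines $\mb L_{jY}$.

\begin{thm}[Alam, Fukumizu and Wang]\label{main}
Assume (i)--(iii), and put $u_0=\tilde f_{jX}(X')$ and $v_0=\tilde f_{jY}(Y')$.
Then the IFs of $\rho_j^2$, $f_{jX}$ and $f_{jY}$ at $Z'$ exist, and
\begin{align}
\IF(Z',\rho_j^2)={}&-\rho_j^2u_0^2+2\rho_ju_0v_0-\rho_j^2v_0^2,\label{IFrho}\\
\IF(Z',f_{jX})={}&-\rho_j(v_0-\rho_ju_0)\,\mb L_{jX}\tilde k_X(\cdot,X')
\nonumber\\
&-(u_0-\rho_jv_0)\,\mb L_{jX}\Sigma_{XY}\Sigma_{YY}^{-1}\tilde k_Y(\cdot,Y')
+\tfrac12(1-u_0^2)f_{jX},\label{IFX}\\
\IF(Z',f_{jY})={}&-\rho_j(u_0-\rho_jv_0)\,\mb L_{jY}\tilde k_Y(\cdot,Y')
\nonumber\\
&-(v_0-\rho_ju_0)\,\mb L_{jY}\Sigma_{YX}\Sigma_{XX}^{-1}\tilde k_X(\cdot,X')
+\tfrac12(1-v_0^2)f_{jY}.\label{IFY}
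\end{align}
\end{thm}

The proof keeps the coordinates of $F$ fixed and writes the canonical equations
of $F^\epsilon$ in them. For this reason no square root or inverse ever depends
on $\epsilon$.

Two details differ from the statement in the arXiv version of \cite{Alam}. There
$R_X$ is printed as an ordinary inverse, although $VV^*-\rho_j^2I$ is singular.
Also, the second term of Eq.~(\ref{IFY}) is printed with $\tilde k_Y(\cdot,Y')$.
Symmetry requires $\tilde k_X(\cdot,X')$, which is what the appendix of that
paper has.

\subsection{Influence function of regularized kernel canonical correlation
analysis}
For $\kappa>0$, {\bf regularized kernel CCA} replaces $\Sigma_{XX}$ and
$\Sigma_{YY}$ by
\[
A=\Sigma_{XX}+\kappa I,\qquad B=\Sigma_{YY}+\kappa I
\]
in all the definitions above. Thus $\Var f$ becomes $\Var f+\kappa\|f\|^2$, with
the same $\kappa$ under $F$ and $F^\epsilon$. Since $A$ and $B$ have bounded
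inverses and $\Sigma_{XY}$ is compact, (i) and (ii) always hold and no completion
is needed.

\begin{thm}\label{reg}
Let $\kappa>0$ and assume (iii) for the regularized problem. Let
$\Psi_\rho,\Psi_X,\Psi_Y$ be the right sides of
Eqs.~(\ref{IFrho})--(\ref{IFY}), formed with $A$, $B$ and the regularized kernel
CC and CVs. Then at every $Z'$, with limits in the RKHS norms,
\begin{align*}
\IF(Z',\rho_j^2)&=\Psi_\rho-\kappa\rho_j^2\bigl(\|f_{jX}\|^2+\|f_{jY}\|^2\bigr),\\
\IF(Z',f_{jX})&=\Psi_X
+\kappa\rho_j\mb L_{jX}\bigl(\rho_jf_{jX}+\Sigma_{XY}B^{-1}f_{jY}\bigr)
-\tfrac\kappa2\|f_{jX}\|^2f_{jX},\\
\IF(Z',f_{jY})&=\Psi_Y
+\kappa\rho_j\mb L_{jY}\bigl(\rho_jf_{jY}+\Sigma_{YX}A^{-1}f_{jX}\bigr)
-\tfrac\kappa2\|f_{jY}\|^2f_{jY}.
\end{align*}
\end{thm}

The added terms do not depend on $Z'$. For bounded kernels, all three IFs are
bounded in $Z'$. Taking $F$ to be an empirical distribution gives the empirical
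IFs of the method as it is computed from data.

\section{Examples}\label{sec:ex}
The examples below explain assumptions (ii) and (iii). They are not used in the
proofs of the theorems.

\subsection{Tied canonical correlations}
Take linear kernels on $\mb R^2$ and centered variables with
$\Sigma_{XX}=\Sigma_{YY}=I$ and $\Sigma_{XY}=\rho I$, where $0<\rho<1$. Let
$X'=Y'=(1,0)$. Each unit vector, used for both $X$ and $Y$, gives a leading pair
of kernel CVs. The right side of Eq.~(\ref{IFrho}) is $2\rho(1-\rho)$ for the
vector $(1,0)$ and $0$ for the vector $(0,1)$. So without (iii) the formula is
ambiguous.

\subsection{Outliers that violate the range condition}
Unregularized sample CCA is known to degenerate in infinite dimension
\cite{Leurgans}. A single point mass can have the same effect on a population.

\begin{prop}\label{sharp}
Let $\rho_1$ be the supremum of $\Corr(f,g)$ over $f\in\mc H_X$ and $g\in\mc H_Y$
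of positive variance. If both conditions in (ii) fail, then
$\rho_1(F^\epsilon)=1$ for all $0<\epsilon<1$. If moreover $\rho_1(F)<1$, then
$\rho_1^2$ has no finite IF at $Z'$.
\end{prop}

The proof also shows that (ii) holds for all kernels when $X'$ and $Y'$ are atoms
of the marginal distributions. For Gaussian kernels, both conditions fail when
neither point is an atom. Thus the unregularized formulas cannot be asserted for
arbitrary RKHSs and arbitrary $Z'$, whereas Theorem~\ref{reg} has no such
restriction.

\section{Concluding remarks and future research}\label{sec:end}
The IFs of kernel CCA can be read off from the contaminated canonical equations
without first knowing that the solutions are differentiable. The proof is the
same in finite and infinite dimension, and regularization changes only the terms
of order $\epsilon$.

The robust kernel CCA of \cite{Alam} uses weights that depend on the
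distribution, so Eq.~(\ref{contam}) does not apply to it. It would be interesting
to obtain its IFs by combining the present argument with a first-order expansion
of those weights.

\section*{Appendix A: Proofs}
\subsection*{A.1. Proof of Theorem \ref{main}}
Write $\rho=\rho_j$ and $R=R_X$, and let $a_0,b_0$ be the coordinates of
$f_{jX},f_{jY}$. They are unit vectors with $Vb_0=\rho a_0$ and
$V^*a_0=\rho b_0$.

\medskip\noindent{\it Step (i): the identity.}
For functions with coordinates $a,b$, put $u=\ip ax$ and $v=\ip by$. By
Eq.~(\ref{contam}), their covariance and variances under $F^\epsilon$ are
$1-\epsilon$ times
\begin{equation}\label{forms}
\ip a{Vb}+\epsilon uv,\qquad \|a\|^2+\epsilon u^2,\qquad \|b\|^2+\epsilon v^2.
\end{equation}
The first form is compact and the other two define equivalent norms, so
$F^\epsilon$ has $j$-th kernel CVs in the same spaces. Its correlations equal
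$\ip a{Vb}+O(\epsilon)$, uniformly over unit vectors $a,b$. Hence
$\rho_j(F^\epsilon)=\rho+O(\epsilon)$ by Eq.~(\ref{maxmin}).

From now on let $a,b$ be the coordinates of the $j$-th kernel CVs of
$F^\epsilon$. Let $r=\pm\rho_j(F^\epsilon)$ be their correlation under
$F^\epsilon$, and put $\delta=r^2-\rho^2=O(\epsilon)$. By Eq.~(\ref{forms}), the
canonical equations (\ref{canon}) for $F^\epsilon$ read
\begin{equation}\label{pair}
\begin{aligned}
Vb-ra&=-\epsilon p, &\qquad p&=(v-ru)\,x,\\
V^*a-rb&=-\epsilon q, & q&=(u-rv)\,y.
\end{aligned}
\end{equation}
Multiply the first equation by $r$, apply $V$ to the second, and add. The terms
$rVb$ cancel, and we obtain the exact identity
\begin{equation}\label{key}
\boxed{\,(VV^*-\rho^2I)\,a=\delta a-\epsilon w,\qquad w=rp+Vq.\,}
\end{equation}

\noindent{\it Step (ii): its two components.}
Write $a=ca_0+d$ with $d\perp a_0$. Our choice of signs means $c\ge0$. Taking the
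inner product of Eq.~(\ref{key}) with $a_0$, applying $R$ to Eq.~(\ref{key}), and
using that the variance under $F^\epsilon$ is one give, respectively,
\begin{equation}\label{three}
\delta c=\epsilon\ip w{a_0},\qquad
d=\delta Rd-\epsilon Rw,\qquad
c^2+\|d\|^2+\epsilon u^2=\frac1{1-\epsilon}.
\end{equation}
The third equation shows that $a$ stays bounded as $\epsilon\downarrow0$. So does
$b$ by symmetry, and hence so does $w$. The second equation now gives
$d=O(\epsilon)$, and then the third gives
$c=1+\tfrac\epsilon2(1-u^2)+O(\epsilon^2)$. Thus $a\to a_0$, and by symmetry
$b\to b_0$. Consequently $u\to u_0$, $v\to v_0$, $r\to\ip{a_0}{Vb_0}=\rho$, and
\[
w\to w_0=\rho(v_0-\rho u_0)\,x+(u_0-\rho v_0)\,Vy.
\]
Since $\delta Rd=O(\epsilon^2)$, division by $\epsilon$ yields
\begin{equation}\label{limits}
\frac\delta\epsilon\to\ip{w_0}{a_0},\qquad
\frac{a-a_0}\epsilon=\frac d\epsilon+\frac{c-1}\epsilon\,a_0
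\to-Rw_0+\tfrac12(1-u_0^2)\,a_0.
\end{equation}
As $\ip x{a_0}=u_0$ and $\ip{Vy}{a_0}=\rho v_0$, the first limit is
Eq.~(\ref{IFrho}). By Eq.~(\ref{Ldef}), the second is Eq.~(\ref{IFX}) written in
coordinates. Exchanging $X$ and $Y$ gives Eq.~(\ref{IFY}). \hfill$\square$

\subsection*{A.2. Proof of Theorem \ref{reg}}
Use the coordinates $a=A^{1/2}f$ and $b=B^{1/2}g$, whose norms are equivalent to
the RKHS norms. Now $V=A^{-1/2}\Sigma_{XY}B^{-1/2}$,
$x=A^{-1/2}\tilde k_X(\cdot,X')$ and $y=B^{-1/2}\tilde k_Y(\cdot,Y')$. Put
$\kappa_\epsilon=\kappa/(1-\epsilon)$. By Eq.~(\ref{contam}),
\[
\Var_{F^\epsilon}f+\kappa\|f\|^2
=(1-\epsilon)\bigl[\|a\|^2+\epsilon u^2
+\epsilon\kappa_\epsilon\ip a{A^{-1}a}\bigr],
\]
and similarly for $g$. The first form in Eq.~(\ref{forms}) is unchanged. The new
terms are nonnegative and uniformly $O(\epsilon)$ on unit vectors, so again
$\delta=O(\epsilon)$. Eqs.~(\ref{pair}) and (\ref{key}) hold with
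\[
p=(v-ru)x-r\kappa_\epsilon A^{-1}a,\qquad
q=(u-rv)y-r\kappa_\epsilon B^{-1}b,
\]
and Eq.~(\ref{three}) holds with $u^2+\kappa_\epsilon\ip a{A^{-1}a}$ in place of
$u^2$. These three expressions are bounded when $a,b,r$ are bounded, and converge
when $a,b,r$ converge. Step~(ii) uses nothing else about them.

Hence Eq.~(\ref{limits}) holds with $u_0^2+\kappa\|f_{jX}\|^2$ in place of
$u_0^2$, and with $w_0+w_1$ in place of $w_0$, where
\[
w_1=-\kappa\rho\bigl(\rho A^{-1}a_0+VB^{-1}b_0\bigr)
=-\kappa\rho A^{-1/2}\bigl(\rho f_{jX}+\Sigma_{XY}B^{-1}f_{jY}\bigr).
\]
The first expression for $w_1$ and the relation $V^*a_0=\rho b_0$ give
\[
\ip{w_1}{a_0}=-\kappa\rho^2\bigl(\|f_{jX}\|^2+\|f_{jY}\|^2\bigr).
\]
The second expression gives
\[
-A^{-1/2}Rw_1
=\kappa\rho\,\mb L_{jX}\bigl(\rho f_{jX}+\Sigma_{XY}B^{-1}f_{jY}\bigr).
\]
This proves the first two formulas, and the third follows by symmetry.
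\hfill$\square$

\subsection*{A.3. Proof of Proposition \ref{sharp}}
The first condition in (ii) is equivalent to the existence of a constant $C$ with
\begin{equation}\label{eval}
\tilde f(X')^2\le C\Var f\qquad\text{for all }f\in\mc H_X.
\end{equation}
One direction is the Cauchy--Schwarz inequality. For the other, apply the Riesz
representation theorem to the bounded functional
$\Sigma_{XX}^{1/2}f\mapsto\tilde f(X')$. So if both conditions fail, there are
$f_n\in\mc H_X$ and $g_n\in\mc H_Y$ with $\tilde f_n(X')=\tilde g_n(Y')=1$ whose
variances under $F$ tend to zero. By Eq.~(\ref{contam}), their covariance and
both variances under $F^\epsilon$ tend to $\epsilon(1-\epsilon)$. Their
correlation under $F^\epsilon$ therefore tends to one, which proves the
proposition.

If the marginal $F_X$ gives mass $m>0$ to $X'$, then Eq.~(\ref{eval}) holds with
$C=1/m$. Suppose instead that $F_X(\{X'\})=0$ and that $k_X$ is a Gaussian kernel
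on a Euclidean space. Its RKHS is dense in $L^2(\mu)$ for every finite Borel
measure $\mu$ \cite[Chapter~4]{Steinwart}. Approximating the indicator of
$\{X'\}$ in $L^2(F_X+\Delta_{X'})$ gives $f_n$ with $\tilde f_n(X')\to1$ and
$\Var f_n\to0$, so Eq.~(\ref{eval}) fails. \hfill$\square$

\section*{Appendix B: Abbreviations and symbols}
\begin{center}
\begin{tabular}{ll}\hline
Notation & Meaning\\ \hline
CCA & Canonical correlation analysis\\
CC, CV & Canonical correlation, canonical variate\\
IF & Influence function\\
RKHS & Reproducing kernel Hilbert space\\
$V$ & Correlation operator of $F$\\
$R_X$ & Inverse of $VV^*-\rho_j^2I$ off its null space\\
$x,\ y$ & Vectors representing centered evaluation at $X'$, $Y'$\\
$a_0,\ b_0,\ \rho$ & Coordinates and correlation of the $j$-th CVs of $F$\\
$a,\ b,\ r$ & The same quantities for $F^\epsilon$\\
$u_0,v_0$ and $u,v$ & Centered values of these two pairs of CVs at $Z'$\\ \hline
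\end{tabular}
\end{center}

\end{document}
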